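\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dz}{\mathrm{D}z\,}
\newcommand{\Dw}{\mathrm{D}w\,}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}

\title{Stability of approximate message passing and the\\
de Almeida--Thouless condition: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate message passing (AMP) for linear regression with Gaussian
data and a possibly nonconvex penalty, such as smoothly clipped absolute
deviation (SCAD). Sakata and Xu derived heuristically that AMP loses local
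stability exactly at the de Almeida--Thouless condition, and that its density
evolution reproduces the replica symmetric equations. We prove both statements
from one lemma on the linearized iteration. A count of self-avoiding paths gives
the norm and the trace of its response matrices when the slopes of the
thresholding function are fixed in advance. A union bound extends the result to
all slopes at once, so their dependence on the data never has to be analysed.
The norm gives the growth rate of perturbations at every fixed point, and the
trace gives density evolution after one integration by parts. No state evolution
theorem and no conditioning on past iterates is used.
\end{abstract}

\section{Introduction}

Sparse estimation describes data by a small number of variables, which are
selected by adding a penalty to the squared error. Nonconvex penalties reduce
the bias of the $\ell_1$ penalty, but an iterative solver may become unstable
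when the nonconvexity is strong. Sakata and Xu \cite{SX} located this
instability for approximate message passing (AMP) \cite{DMM}. Their main result
is that, whatever the penalty, it coincides with the de Almeida--Thouless (AT)
instability \cite{AT} of the replica symmetric (RS) solution. Their derivation,
which extends that of Kabashima \cite{Kab}, assumes that correlations between
the messages and the matrix can be neglected.

In this paper we prove the result by a short argument that makes this assumption
unnecessary. We first recall the penalty and the earlier approaches.

\subsection{The SCAD thresholding function}

A penalty $J$ enters both AMP and the replica equations through
\begin{equation}\label{eq:eta}
\eta(r;V)=\arg\min_x\Big\{J(x)+\frac{(x-r)^2}{2(1+V)}\Big\},
\qquad \eta'=\frac{\partial\eta}{\partial r}.
\end{equation}
The SCAD penalty \cite{FL} is the even function with $J(0)=0$ and
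$J'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for $x>0$. When $0\le V<a-2$, the
objective in \eqref{eq:eta} is strictly convex. Inverting
$r\in x+(1+V)\partial J(x)$ shows that $\eta$ is odd, continuous and piecewise
linear, with
\begin{equation}\label{eq:slope}
\eta'(r;V)=\begin{cases}
0, & |r|<\lambda(1+V),\\
1, & \lambda(1+V)<|r|<\lambda(2+V)\ \text{ or }\ |r|>a\lambda,\\
\dfrac{a-1}{a-2-V}, & \lambda(2+V)<|r|<a\lambda.
\end{cases}
\end{equation}
The last range is called the transient region.

\subsection{Overview of approaches to stability}

The established rigorous route to the AT condition is due to Bolthausen
\cite{Bol} and to Bayati and Montanari \cite{BM11,BM12}. One first finds the
joint law of all iterates by conditioning the matrix on the past, and then
studies the recursion for the covariance of two iterates. The simplest version
of the first step that we know is the coupling of Reeves \cite{Ree}, which is
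built by Gram--Schmidt orthogonalization of the iterates and requires control of
their covariance matrix. Vilucchio et al.\ \cite{Vil} use state evolution and
the AT condition for nonconvex problems; see also \cite{MS,LAP}. This route
yields asymptotic convergence of the iterates. It follows finitely many steps
from an independent start, so it does not directly describe the linearization at
an exact fixed point, which is the object studied in \cite{SX}.

The work closest to ours is that of Opper and \c{C}akmak \cite{OC}. For a
related iteration, they \emph{assume} that the diagonal matrices of slopes are
asymptotically free of the coupling matrix, and deduce the growth rate of
perturbations and the absence of memory terms. Lemma~\ref{lem:key} proves the
two corresponding identities for AMP. Its ingredients have precedents. Strong
concentration is combined with a net by Subag \cite{Sub} for spin glass
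Hessians, and by Jekel and Kunnawalkam Elayavalli \cite{JK} to obtain uniform
asymptotic freeness for Haar unitaries. Expansions of AMP over paths and trees
appear in \cite{BLM,JP}. Our derivation of density evolution uses Stein's
method, which was applied to spin glass fields in \cite{Cha} and to their
iterative construction in \cite{GSS}.

\subsection{Contributions and organization}

The results are arranged as follows.
\begin{itemize}
\item We compute the norm and trace of the response matrices of AMP,
simultaneously for all bounded slopes (Section~\ref{sec:response}, proved in
Appendix~\ref{app:key}).
\item The trace identity gives density evolution (Section~\ref{sec:DE}). Only
the law of one iterate at a time is needed.
\item The norm identity shows at once that each iteration multiplies the mean
square of a perturbation by $M^{-1}\sum_i\eta'(R_i;V)^2$, where $R_i$ are the
local fields (Section~\ref{sec:micro}).
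\item The same factor governs replica symmetry breaking. This proves the main
theorem, including the explicit SCAD condition of \cite{SX}
(Section~\ref{sec:AT}).
\item Both phases occur for every $a>2$ (Section~\ref{sec:phase}).
\end{itemize}

\section{Problem settings}\label{sec:setting}

We consider the minimization of $\frac12\|y-Ax\|^2+\sum_iJ(x_i)$ over
$x\in\mathbb R^N$. The entries of $A\in\mathbb R^{M\times N}$ and
$y\in\mathbb R^M$ are independent centred Gaussians with variances $1/M$ and
$\sigma^2>0$, respectively. We let $M\to\infty$ with
$M/N\to\alpha\in(0,\infty)$, and draw the data independently for different $M$.
The standard Gaussian measure is $\mathrm Dz$, and the operator and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $C,c$ do not depend
on $M$.

The penalty is arbitrary, subject to the following regularity on an interval
$\cI=[0,V_{\max})$.
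\begin{quote}
The minimizer \eqref{eq:eta} is unique, is continuous on $\mathbb R\times\cI$,
and is Lipschitz in $r$, uniformly for $V$ in compact subsets of $\cI$. For each
$V\in\cI$, the function $\eta'$ (set to $0$ where the derivative does not exist)
is jointly continuous at $(r,V)$ for almost every $r$.
\end{quote}
Comparing two minimizers shows that $\eta'\ge0$. The $\ell_1$ and minimax
concave penalties are covered. So is SCAD with $V_{\max}=a-2$, which is the
range in which the thresholding formula of \cite{SX} holds. If $\eta$ jumps, as
for $\ell_0$, the criteria of \cite{SX} contain the square of a delta function
and are not defined.

We use two textbook facts. First, if $F$ is $\Gamma$-Lipschitz for
$\|\cdot\|_F$, then $|F(A)-\Ex F|>\epsilon$ has probability at most
$2e^{-M\epsilon^2/(2\Gamma^2)}$ \cite[Theorem 5.6]{BLMa}. Second,
$\Ex\|A\|\le1+\sqrt{N/M}$ \cite[Theorem 7.3.1]{Ver}. Hence $\|A\|$ has bounded
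moments, and
\[
\cB=\{\|A\|\le2+\alpha^{-1/2}\}
\]
has probability at least $1-Ce^{-cM}$. Every quantity that we average over $A$
is bounded by a polynomial in $M$ and $\|A\|$. By Cauchy--Schwarz, the
complement of $\cB$ contributes $O(e^{-cM})$ to its mean. Suppose that such an
$F$ is $\Gamma$-Lipschitz on $\cB$ only, with $\Gamma\le C$. Extending it from
$\cB$ with the same Lipschitz constant gives
\begin{equation}\label{eq:conc}
\mathbb P\big(A\in\cB,\ |F-\Ex F|>\epsilon+Ce^{-cM}\big)
\le2e^{-M\epsilon^2/(2\Gamma^2)}.
\end{equation}

\section{Approximate message passing}

\subsection{The algorithm and its general form}

For $t\ge1$, with $\eta$ acting on each component, AMP is the iteration
\begin{equation}\label{eq:AMP}
\begin{gathered}
\omega^t=Ax^{t-1}-b^{t-1}(y-\omega^{t-1}),\qquad
R^t=x^{t-1}+A^{\rm T}(y-\omega^t),\\
x^t=\eta(R^t;V^t),\qquad b^t=\frac1M\sum_i\eta'(R^t_i;V^t),\qquad
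V^{t+1}=(1+V^t)b^t.
\end{gathered}
\end{equation}
We use the standard Onsager coefficient $b^{t-1}=V^t/(1+V^{t-1})$. The
pseudocode of \cite{SX} has $V^t/(1+V^t)$, which is the same at a fixed point.

An \emph{orbit} is any solution of \eqref{eq:AMP} with $V^t\in\cI$. Its initial
values may depend on the data in any way; in particular, a fixed point is a
constant orbit. The \emph{run started at} $(V_1,E_1)$ is the orbit with $b^0=0$,
$V^1=V_1$ and a deterministic $x^0$ such that $\|x^0\|^2/M\to E_1-\sigma^2$.

The two halves of an iteration have the same form. For even $k$, let $S_k$ be
the set of columns and $A_k=A$. For odd $k$, let $S_k$ be the set of rows and
$A_k=A^{\rm T}$. Rows and columns are the vertices of a complete bipartite
graph, and $A_{vw}=A_{wv}$ is the entry on the edge $\{v,w\}$. Put
\[
(u^{2t-1},m^{2t-1},\beta_{2t-1})=(\omega^t,\,y-\omega^t,\,-1),\qquad
(u^{2t},m^{2t},\beta_{2t})=(R^t,\,x^t,\,b^t).
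\]
Then \eqref{eq:AMP} becomes
\begin{equation}\label{eq:general}
u^{k+1}=A_km^k-\beta_km^{k-1},\qquad m^k_v=g_{k,v}(u^k_v),
\end{equation}
where $g_{2t-1,v}(u)=y_v-u$ and $g_{2t,v}=\eta(\cdot\,;V^t)$. For a run,
$m^0=x^0$ and $m^{-1}=0$. With $D_k=\diag(g'_{k,v}(u^k_v))$, we have
$\beta_k=\tr D_k/M$ for both parities.

\subsection{Response matrices}\label{sec:response}

The linear response of $u^k$ to a shift of $u^j$ is the matrix $P_{k,j}$ defined
by
\begin{equation}\label{eq:P}
P_{j-1,j}=0,\qquad P_{j,j}=\mathrm{Id},\qquad
P_{k+1,j}=A_kD_kP_{k,j}-\beta_kD_{k-1}P_{k-1,j}.
\end{equation}
The slopes $D_k$ depend on $A$ in a complicated way. The next lemma makes this
irrelevant.

\begin{lemma}\label{lem:key}
Fix $T$ and $L$. With probability at least $1-Ce^{-cM}$, the following holds
uniformly over \emph{all} diagonal matrices $D_1,\dots,D_T$ with entries in
$[-L,L]$. If $\beta_p=\tr D_p/M$ in \eqref{eq:P}, then for $1\le j<k\le T$,
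\begin{align}
\frac{\|P_{k,j}\|_F^2}{|S_k|}&=\prod_{p=j}^{k-1}\frac{\tr D_p^2}{M}+O(M^{-1/3}),
\label{eq:norm}\\
\frac{\tr(D_kP_{k,j})}{M}&=O(M^{-1/3})\qquad(k-j\text{ even}).\label{eq:trace}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:key}. Note that $P_{k,j}$ does not involve
$D_k$, so the diagonal factor in \eqref{eq:trace} is arbitrary.

\subsection{Macroscopic analysis: density evolution from the trace}\label{sec:DE}

Density evolution is the recursion
\begin{equation}\label{eq:DE}
\begin{gathered}
V_{t+1}=(1+V_t)b_t,\qquad b_t=\frac1\alpha\int\Dz\eta'(\sqrt{E_t}z;V_t),\\
E_{t+1}=\sigma^2+\frac1\alpha\int\Dz\eta(\sqrt{E_t}z;V_t)^2 .
\end{gathered}
\end{equation}
We say that $(R^t,V^t)$ is \emph{described by} $(V,E)\in\cI\times(0,\infty)$ if,
as $M\to\infty$, $V^t\to V$ and the empirical law of the components of $R^t$
converges to $\mathcal N(0,E)$, weakly and in second moment. The continuous
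mapping theorem and uniform integrability then give
\begin{equation}\label{eq:avg}
\frac1M\sum_iF(R_i^t,V^t)\to\frac1\alpha\int\Dz F(\sqrt Ez,V)
\end{equation}
whenever $F$ is jointly continuous at $(r,V)$ for almost every $r$, and
$|F(r,V')|\le C(1+r^2)$ for $V'$ near $V$.

\begin{proposition}\label{prop:DE}
If $V_1,\dots,V_t\in\cI$, then in the run started at $(V_1,E_1)$ the pair
$(R^t,V^t)$ is almost surely described by $(V_t,E_t)$.
\end{proposition}

\begin{proof}
Fix $y$ with $\|y\|^2/M\to\sigma^2$. We first treat the \emph{frozen} run, in
which the numbers $V_t,b_t$ replace $V^t,b^t$. On $\cB$, induction in
\eqref{eq:general} shows that $u^k$ and $m^k$ have norm at most $C\sqrt M$ and
are $C\sqrt M$-Lipschitz in $A$, and that $\|P_{k,j}\|\le C$.

\medskip\noindent\emph{Stein's identity.}
Let $k\ge0$, and suppose that almost surely
\begin{equation}\label{eq:hyp}
\|m^k\|^2/M\to q,\qquad \tr D_p/M\to\beta_p\quad(1\le p\le k),
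\end{equation}
with $q$ constant. Let $\phi_v$ be deterministic functions with uniformly
bounded first and second derivatives and $\sum_v\phi_v(0)^2=O(M)$. We claim that
$u=u^{k+1}$ satisfies
\begin{equation}\label{eq:stein}
\frac1M\sum_v\big[u_v\phi_v(u_v)-q\,\phi_v'(u_v)\big]\to0
\quad\text{almost surely}.
\end{equation}
The left side is $C$-Lipschitz in $A$ on $\cB$. By \eqref{eq:conc} and the
Borel--Cantelli lemma, it suffices to show that its mean tends to zero.

Let $v\in S_{k+1}$ and $w\in S_k$, let $e_v,e_w$ be the coordinate vectors, and
write $\equiv$ for equality modulo $2$. The chain rule, which holds almost
everywhere for Lipschitz functions $g_{k,v}$ of one variable, gives
\[
\frac{\partial u^p}{\partial A_{vw}}
=\sum_{\substack{1\le j\le p\\ j\equiv k+1}}m_w^{j-1}P_{p,j}e_v
+\sum_{\substack{1\le j\le p\\ j\equiv k}}m_v^{j-1}P_{p,j}e_w .
\]
Put $\varphi=(\phi_v(u_v))$ and $\Phi=\diag(\phi_v'(u_v))$. Apply
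$\Ex[A_{vw}F]=M^{-1}\Ex[\partial F/\partial A_{vw}]$ to $F=\varphi_vm_w^k$ and
sum over $v,w$:
\begin{multline*}
\Ex\frac{\langle\varphi,A_km^k\rangle}{M}
=\Ex\sum_{\substack{1\le j\le k+1\\ j\equiv k+1}}
\frac{\tr(\Phi P_{k+1,j})}{M}\,\frac{\langle m^{j-1},m^k\rangle}{M}\\
+\Ex\sum_{\substack{1\le j\le k\\ j\equiv k}}
\frac{\tr(D_kP_{k,j})}{M}\,\frac{\langle m^{j-1},\varphi\rangle}{M}+O(M^{-1}).
\end{multline*}
The error collects the terms of the other parity, which are the means of
$M^{-2}\langle m^{j-1},\Phi P_{k+1,j}m^k\rangle$ and
$M^{-2}\langle m^{j-1},D_kP_{k,j}\varphi\rangle$.

By \eqref{eq:hyp}, replacing each $\beta_p$ by $\tr D_p/M$ changes these
response matrices by $o(1)$ in operator norm. We may therefore apply
\eqref{eq:trace} to $D_1,\dots,D_k,\Phi$. Only $j=k+1$ survives in the first
sum, and only $j=k$ in the second. Bounded convergence on $\cB$ gives
\[
\Ex\langle\varphi,A_km^k\rangle
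=q\,\Ex\tr\Phi+\beta_k\,\Ex\langle\varphi,m^{k-1}\rangle+o(M).
\]
The second term on the right is the Onsager term of \eqref{eq:general}. Thus
$\Ex\langle\varphi,u\rangle=q\,\Ex\tr\Phi+o(M)$, which proves \eqref{eq:stein}.

\medskip\noindent\emph{Induction.}
Assume \eqref{eq:hyp} for $k=2t-2$ with $q=E_t-\sigma^2$; this holds for $t=1$.
The choices $\phi_v(u)=u$ and $\phi_v(u)=y_v$ give
$\|\omega^t\|^2/M\to E_t-\sigma^2$ and $\langle y,\omega^t\rangle/M\to0$. Hence
\eqref{eq:hyp} holds for $k=2t-1$ with $q=E_t$.

Now $\phi_v(u)=u$ gives $\|R^t\|^2/N\to E_t$, so the empirical laws of $R^t$ are
tight and have uniformly integrable first moments. Let $\psi$ be the
characteristic function of a limit point. The choices $\cos\theta u$ and
$\sin\theta u$ give $\psi'(\theta)=-E_t\theta\psi(\theta)$ for rational
$\theta$, and so for all $\theta$. The limit is therefore $\mathcal N(0,E_t)$.
Equation \eqref{eq:avg} with $F=\eta^2$ and $F=\eta'$ gives \eqref{eq:hyp} for
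$k=2t$ with $q=E_{t+1}-\sigma^2$.

\medskip\noindent\emph{The actual run.}
Suppose that $b^{t-1}\to b_{t-1}$, that $V^t\to V_t$, and that the vectors at
time $t-1$ are within $o(\sqrt M)$ of the frozen ones. On $\cB$, the same then
holds for $\omega^t$ and $R^t$, so $(R^t,V^t)$ is described by $(V_t,E_t)$.
Equation \eqref{eq:avg} with $F=\eta'$ gives $b^t\to b_t$ and
$V^{t+1}\to V_{t+1}$. With $F(r,V')=(\eta(r;V')-\eta(r;V_t))^2$ and the
Lipschitz bound, it shows that $x^t$ is also within $o(\sqrt M)$ of the frozen
vector. Induction on $t$ completes the proof.
\end{proof}

\subsection{Microscopic analysis: stability from the norm}\label{sec:micro}

As in \cite{SX}, local stability refers to the growth, in the large-system
limit, of the mean square of an uncorrelated perturbation of the fields. Shift
$R^t$ by a centred random vector $\delta R^t$ with identity covariance,
independent of the orbit and the data. Propagate the shift by the linearization
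of \eqref{eq:AMP}, keeping the scalars $V^p,b^p$ at their unperturbed values.
(For SCAD this is the exact linearization away from the kinks, since $\eta'$ is
locally constant in $r$.) The amplification after $n$ iterations is
\[
G_{t,n}=\frac1N\,\Ex_{\delta R^t}\|\delta R^{t+n}\|^2
=\frac1N\|P_{2t+2n,\,2t}\|_F^2 .
\]

\begin{proposition}\label{prop:micro}
Fix $n\ge1$ and a compact set $\cI'\subset\cI$. With probability at least
$1-Ce^{-cM}$, every orbit and every $t$ with $V^t,\dots,V^{t+n-1}\in\cI'$
satisfy
\[
G_{t,n}=\prod_{p=t}^{t+n-1}\Big(\frac1M\sum_i\eta'(R_i^p;V^p)^2\Big)
+O(M^{-1/3}).
\]
\end{proposition}

\begin{proof}
Relabel time so that $t=1$ and apply \eqref{eq:norm} with $j=2$ and $k=2n+2$.
Each odd index has $D_p=-\mathrm{Id}$ of size $M$, and contributes the factor
$1$.
\end{proof}

If $(R^p,V^p)$ is described by $(V,E)$, then by \eqref{eq:avg} the corresponding
factor converges to
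\begin{equation}\label{eq:Lambda}
\Lambda(V,E)=\frac1\alpha\int\Dz\eta'(\sqrt Ez;V)^2 .
\end{equation}

\section{Replica equations}

We now recall the equations to which AMP is compared in \cite{SX}. Put
$\hat Q=1/(1+\chi)$, and let $f(h)$ and $x^*(h)$ be the minimum and the
minimizer of $\frac12\hat Qx^2-hx+J(x)$. An \emph{RS solution} is a triple
$(Q,\chi,\hat\chi)$ with $\chi\in\cI$ and
\begin{equation}\label{eq:RS}
Q=\frac1\alpha\int\Dz x^*(\sqrt{\hat\chi}z)^2,\qquad
\chi=\frac1\alpha\int\Dz\frac{\partial x^*}{\partial h}(\sqrt{\hat\chi}z),\qquad
\hat\chi=\frac{Q+\sigma^2}{(1+\chi)^2}.
\end{equation}
Completing the square gives
\begin{equation}\label{eq:dict}
x^*(h)=\eta\big((1+\chi)h;\chi\big).
\end{equation}

\subsection{de Almeida--Thouless condition and the main theorem}\label{sec:AT}

With one step of replica symmetry breaking, the gap $\Delta\ge0$ between the two
overlaps obeys $\Delta=\Psi(\Delta)$, where
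\begin{equation}\label{eq:1RSB}
\Psi(\Delta)=\frac1\alpha\int\Dz\Var_w\big[x^*(h)\big],\quad
h=\sqrt{\hat\chi_0}\,z+\sqrt{\hat\Delta}\,w,\quad
\hat\Delta=\frac{\Delta}{(1+\chi)(1+\chi+l\Delta)}.
\end{equation}
Here $l$ is the breaking parameter, and $w$ has law proportional to
$\Dw e^{-lf(h)}$. The \emph{AT multiplier} of an RS solution is the limit of
$\Psi(\Delta)/\Delta$ as $\Delta\downarrow0$ and $(\chi,\hat\chi_0)$ tends to
its RS value $(\chi,\hat\chi)$. The solution is AT stable if the multiplier is
below $1$, and AT unstable if it is above $1$. We allow any fixed real $l$ and
any manner of approach, so the other saddle point equations and the sign
convention for $l$ play no role.

\begin{theorem}
Let the penalty be as in Section~\ref{sec:setting}. The substitution $V=\chi$,
$E=Q+\sigma^2$ identifies the RS solutions with the fixed points of density
evolution. Fix one of them and write $\Lambda=\Lambda(V,E)$.
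\begin{enumerate}
\item[(i)] Almost surely, for every $n$, $G_{t,n}\to\Lambda^n$ along every
sequence of AMP fixed points described by $(V,E)$. The same limit holds at every
time $t$ of the run started at $(V,E)$. For any run whose density evolution
stays in $\cI$ and converges to $(V,E)$, it holds as $t\to\infty$ after
$M\to\infty$.
\item[(ii)] The AT multiplier equals $\Lambda$.
\end{enumerate}
Hence AMP and the RS solution are both locally stable when $\Lambda<1$, and both
unstable when $\Lambda>1$. For SCAD,
\begin{equation}\label{eq:SCAD}
\Lambda=\frac\rho\alpha+
\bigg\{\Big(\frac{\hat Q}{\hat Q-\frac1{a-1}}\Big)^2-1\bigg\}\frac\gamma\alpha,
\end{equation}
where $\rho=\erfc\frac{\lambda(1+V)}{\sqrt{2E}}$ and
$\gamma=\erfc\frac{\lambda(2+V)}{\sqrt{2E}}-\erfc\frac{a\lambda}{\sqrt{2E}}$.
\end{theorem}

\begin{proof}
The last equation of \eqref{eq:RS} says $(1+\chi)\sqrt{\hat\chi}=\sqrt E$. By
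\eqref{eq:dict}, the other two are then the fixed point equations of
\eqref{eq:DE}.

(i) For fixed points, combine Proposition~\ref{prop:micro}, the Borel--Cantelli
lemma and \eqref{eq:Lambda}. For runs, Proposition~\ref{prop:DE} gives in the
same way $G_{t,n}\to\prod_{p=t}^{t+n-1}\Lambda(V_p,E_p)$. The function
\eqref{eq:Lambda} is continuous by dominated convergence, and both claims
follow.

(ii) Let $\chi\to V$ now denote the moving parameter in \eqref{eq:1RSB}. Put
$r=(1+\chi)\sqrt{\hat\chi_0}\,z$ and $\epsilon=(1+\chi)\sqrt{\hat\Delta}$, so
that $r\to\sqrt Ez$ and $\epsilon^2/\Delta\to1$. By \eqref{eq:dict},
$\Var_w[x^*(h)]=\epsilon^2\Var_w\Theta$, where
\[
\Theta=\frac{\eta(r+\epsilon w;\chi)-\eta(r;\chi)}{\epsilon}
=w\int_0^1\eta'(r+\tau\epsilon w;\chi)\,d\tau .
\]
Thus $|\Theta|\le C|w|$, and $\Theta\to w\,\eta'(\sqrt Ez;V)$ for almost every
$z$. The law of $w$ is proportional to $\Dw e^{H}$, with
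$H=-l\,[f(h)-f(\sqrt{\hat\chi_0}z)]$. Since $f'=-x^*$ grows at most linearly,
$|H|\le C\epsilon(1+z^2+w^2)$. Dominated convergence in $w$ gives
$\Var_w\Theta\to\eta'(\sqrt Ez;V)^2$. Once $C\epsilon\le1/8$, the same bounds
give $\Var_w\Theta\le C'e^{z^2/4}$, which is integrable against $\mathrm Dz$.
Dominated convergence in $z$ gives $\Psi(\Delta)/\Delta\to\Lambda$.

For SCAD, the field $\sqrt Ez$ lies in the transient region with probability
$\gamma$, and in the region of slope $1$ with probability $\rho-\gamma$. The
transient slope in \eqref{eq:slope} equals $\hat Q/(\hat Q-\frac1{a-1})$. This
gives \eqref{eq:SCAD}.
\end{proof}

By \eqref{eq:dict}, we can also write
\[
\Lambda=\frac1{\alpha(1+\chi)^2}\int\Dz
\Big(\frac{\partial x^*}{\partial h}(\sqrt{\hat\chi}z)\Big)^2,
\]
which is the form of the AT condition in \cite{SX}. The AMP criterion printed
there has the same prefactor $(1+V)^{-2}$, so its derivative must be read with
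respect to $h=R/(1+V)$ rather than $R$. Formula \eqref{eq:SCAD} agrees with
\cite{SX} as printed.

\section{The two phases of SCAD}\label{sec:phase}

Both cases of the theorem occur for every $a>2$, including the usual choice
$a=3.7$. We use that $\eta(r;V)$ lies between $0$ and $r$, and vanishes for
$|r|\le\lambda$.

Fix $\alpha$ and $\sigma$. On the box $0\le V\le(a-2)/2$,
$\sigma^2\le E\le2\sigma^2$, the slopes \eqref{eq:slope} are bounded
independently of $\lambda$. The integrals in \eqref{eq:DE} and \eqref{eq:Lambda}
therefore tend to zero uniformly as $\lambda\to\infty$. For large $\lambda$,
density evolution maps the box continuously into itself. By Brouwer's theorem it
has a fixed point there, and $\Lambda<1$.

For an unstable example, take $E=1$ and $(a-2)/2\le V<a-2$. This is a fixed
point if we choose
\[
\alpha=\frac{1+V}{V}\int\Dz\eta'(z;V),\qquad
\sigma^2=1-\frac1\alpha\int\Dz\eta(z;V)^2 .
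\]
Since $\int\Dz\eta'=\int\Dz z\eta$ lies between $\int\Dz\eta^2$ and
$\int_{|z|>\lambda}\Dz z^2$, we have $\sigma^2\ge1/(1+V)$, and a fixed large
$\lambda$ gives $\alpha<1$ for all these $V$. As $V\uparrow a-2$, the transient
region has probability of order $a-2-V$ and slope of order $(a-2-V)^{-1}$. Hence
$\Lambda\to\infty$.

\section{Conclusion and discussion}

We proved that the local stability of AMP and the AT condition are governed by
the same number. The correlations neglected in \cite{SX} are harmless for a
counting reason: the slopes have $O(M)$ degrees of freedom, whereas a fixed
change in a normalized trace has probability $e^{-cM^2}$ on $\cB$. For the same
reason, Proposition~\ref{prop:micro} holds at all fixed points, even if there
are exponentially many and their fields are not Gaussian.

As in \cite{SX}, stability is meant in mean square for uncorrelated
perturbations, with $M\to\infty$ first, and the AT condition is a property of
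the replica equations. We do not claim that exact fixed points exist at finite
$M$; the statement about runs applies to every RS solution without this. Whether
the RS solution describes the global minimum is a separate question, treated
under further hypotheses in \cite{Vil}. The conjecture of \cite{SX} on
coordinate descent is not addressed here.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Fix $j$. In the first two stages the matrices $D_p=\diag(d_p(v))$ are
deterministic. All constants are uniform over entries in $[-L,L]$.

\subsection*{Stage 1: Self-avoiding paths}

Give a walk $\pi=(v_j,\dots,v_k)$, with $v_p\in S_p$ and $\nu=k-j$ steps, the
weight
\[
\wt(\pi)=\prod_{p=j}^{k-1}A_{v_{p+1}v_p}\,d_p(v_p).
\]
Call it a \emph{path} if its vertices are distinct. Let $W_k(v,w)$ be the total
weight of the paths from $v_j=w$ to $v_k=v$, so that $W_j=\mathrm{Id}$, and put
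$W_{j-1}=0$. For even $\nu>0$, the diagonal of $W_k$ is zero.

Given the absolute values of the entries of $A$, their signs are independent and
uniform. Consider two walks that repeat no edge and have different edge sets.
Their weights are orthogonal in $L^2$, and remain so after multiplication by
functions of the absolute values. A path is determined by its starting point and
its edge set. Therefore
\begin{equation}\label{eq:W}
\Ex\|W_k\|_F^2=M^{-\nu}\sum_{\text{paths}}\ \prod_{p=j}^{k-1}d_p(v_p)^2
=|S_k|\prod_{p=j}^{k-1}\frac{\tr D_p^2}{M}+O(1),
\end{equation}
because only $O(M^\nu)$ walks repeat a vertex.

\subsection*{Stage 2: The Onsager term cancels backtracking}

We claim that
\[
Z_k=A_kD_kW_k-\beta_kD_{k-1}W_{k-1}-W_{k+1}
\quad\text{satisfies}\quad\Ex\|Z_k\|_F^2\le C.
\]
We have $Z_j=0$, so let $k>j$. The matrix $A_kD_kW_k$ sums the weights of paths
$(v_j,\dots,v_k)$ extended by an arbitrary step to $v_{k+1}$. There are three
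cases.
\begin{itemize}
\item The vertex $v_{k+1}$ is new. These terms make up $W_{k+1}$.

\item The step goes back to $v_{k-1}$. Sum over $v_k$ and subtract
$\beta_kD_{k-1}W_{k-1}$. Each path $\pi'=(v_j,\dots,v_{k-1})$ then contributes
$\wt(\pi')\,d_{k-1}(v_{k-1})\,\zeta_{\pi'}$, where
\[
\zeta_{\pi'}=\sum_{v\in S_k\setminus\pi'}A_{vv_{k-1}}^2d_k(v)-\frac{\tr D_k}{M}.
\]
This variable has mean and variance $O(1/M)$. It depends only on absolute values
of entries outside $\pi'$. By orthogonality, the $O(M^\nu)$ paths $\pi'$ give a
matrix of mean square Frobenius norm
$O(M^\nu\cdot M^{-(\nu-1)}\cdot M^{-1})=O(1)$.

\item The step goes to an earlier vertex and closes a cycle. There are
$O(M^{\nu+1})$ such walks. Each has $\nu+1$ distinct edges, so its weight has
mean square $O(M^{-\nu-1})$. Only boundedly many of them share an edge set. The
mean square Frobenius norm is again $O(1)$.
\end{itemize}
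This proves the claim.

The difference $P_{k,j}-W_k$ solves the recursion \eqref{eq:P} with zero initial
values and source term $Z_k$. On $\cB$, its Frobenius norm is thus at most
$C\sum_{j\le p<k}\|Z_p\|_F$. Hence $\Ex\|P_{k,j}-W_k\|_F^2\le C$. Combine this
with \eqref{eq:W}, the zero diagonal of $W_k$ and Cauchy--Schwarz. We find that
\eqref{eq:norm} and \eqref{eq:trace} hold for the means of their left sides,
with error $O(M^{-1/2})$.

\subsection*{Stage 3: All slopes at once}

On $\cB$, the recursion \eqref{eq:P} gives $\|P_{k,j}\|\le C$ and
$\|P_{k,j}(A)-P_{k,j}(A')\|_F\le C\|A-A'\|_F$. Since $\|P_{k,j}\|_F$ and
$\|D_k\|_F$ are $O(\sqrt M)$, the left sides of \eqref{eq:norm} and
\eqref{eq:trace} are $CM^{-1/2}$-Lipschitz on $\cB$. By \eqref{eq:conc}, the
probability that $A\in\cB$ and one of them is further than $CM^{-1/3}$ from its
mean is at most $Ce^{-cM^{4/3}}$.

There are at most $e^{CM\log M}$ choices of $D_1,\dots,D_T$ with entries in
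$[-L,L]\cap M^{-1}\mathbb Z$. A union bound gives \eqref{eq:norm} and
\eqref{eq:trace} for all of them, and for all $j,k$. On $\cB$, rounding
arbitrary entries to this grid changes each $\beta_p$, each $\tr D_p^2/M$ and
each $P_{k,j}$ (in operator norm) by $O(1/M)$. Both estimates therefore hold for
all entries in $[-L,L]$. \qed

\end{document}
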